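# Rigidly convex sets whose metric projection is singular along the whole algebraic boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metric projection onto the cone of positive semidefinite matrices fails to be differentiable exactly where $\det x=0$. For the operator norm ball of symmetric matrices this happens exactly where $\det(1-x^2)=0$. In both cases the exceptional set is the algebraic boundary, that is, the real Zariski closure of the boundary. We determine all sets with this property among the rigidly convex subsets of $\mathbf R^n$, a class that contains all hyperbolicity cones and all spectrahedra with interior points. They are the orthogonal products of lines, ellipsoids, paraboloids, symmetric cones, and certain bodies swept out by cubes in the normal spaces of isoparametric submanifolds. It suffices to assume that the projection is of class $\infty$ near no point of the algebraic boundary. No symmetry is assumed, and the list includes bodies arising from inhomogeneous isoparametric hypersurfaces.

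**MSC 2020.** 52A20 Primary, 14P10, 17C20, 53C40.

**Keywords.** Metric projection, normal cone, real zero polynomial, symmetric cone, isoparametric submanifold.

**Contents.** 1 Introduction. 2 The local theory. 3 The global structure. 4 Projections onto the model sets. 5 References.

## Chapter 1. Introduction

Let $K\subset\mathbf R^n$ be a closed convex set with interior points, let $P$ be the metric projection onto $K$, and let $N(y)=\operatorname{Nor}^+(K,y)$ be the cone of outer normals at $y\in K$. The fibers of $P$ are the sets $y+N(y)$. Šilhavý [21] considers sets whose points with $\dim N(y)=r$ form, for each $r$, a smooth manifold of codimension $r$. Under a continuity condition on the normal cones he proves that $P$ is smooth outside the *exceptional set*

$$E=\bigcup\{y+\operatorname{rbd}N(y):y\in K\}.$$

Here rbd denotes the relative boundary, and ri will denote the relative interior.

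The set $E$ consists of $\partial K$ and of walls made of normal rays, which start at the singular boundary points. The walls depend on the scalar product, and a triangle shows that they need not continue the boundary. Nevertheless they do so in both examples worked out in [21]. Let $Z$ denote the *algebraic boundary* of $K$, the smallest real algebraic set containing $\partial K$.

**1.1 Examples.** In the space of real symmetric matrices:

(i) for the positive semidefinite cone, $E=Z=\{\det x=0\}$ [14], [21; Corollary 4.3.3];

(ii) for the unit ball of the operator norm, $E=Z=\{\det(1-x^2)=0\}$ [21; Corollary 5.3.3].

(The set $\mathrm{Sym}^{\#}$ in [21; Theorem 5.4.2] has to be read as the complement of the last hypersurface, since $P$ is not differentiable at $\operatorname{diag}(2,1)$.)

Which other convex sets satisfy $E=Z$? We answer this question in the following class, which does not depend on the scalar product.

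**1.2 Definitions** (cf. [10]). A real polynomial $h$ is a *real zero polynomial at* $o$ if $h(o)\neq0$ and the restriction of $h$ to each line through $o$ has only real zeros. Its *rigidly convex set* $K$ is the closure of the component of $\{h\ne0\}$ containing $o$. We denote by $\mu(x)$ the order of vanishing of $h$ at $x$. We denote by $\nu(x)$ the number of zeros of $h$, with multiplicity, on the open segment from $o$ to $x$.

For a given rigidly convex set we take $h$ of least degree with $h(o)>0$. Then $h$ is squarefree and $Z=\{h=0\}$ [10; Lemma 2.1]. Suppose that $h=\det L$, where $L(x)$ is a symmetric matrix depending affinely on $x$ and $L(o)$ is positive definite. Then $\mu(x)$ and $\nu(x)$ count the zero and the negative eigenvalues of $L(x)$.

**1.3 Definitions.**

(i) *Ellipsoids* are solid and include segments. *Paraboloids* are solid and elliptic.

(ii) A *symmetric cone* is a translate of a cone that is self-dual for the given scalar product and whose linear automorphisms act transitively on its interior.

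(iii) Let $\mathscr F$ be a compact connected submanifold of $\mathbf R^n$ lying in a sphere about $0$. Let $c_1,\dots,c_k$ be an orthonormal basis of its normal bundle, parallel in the normal connection. Suppose that $\mathscr F$ is *isoparametric*, i.e., that the shape operator of each parallel normal field has constant eigenvalues [22]. The focal points $\sum s_ic_i$ then fill finitely many hyperplanes. If each of these has the form $s_i=0$ or $s_i=\pm s_l$, we call

$$\Big\{\sum s_ic_i(\phi):\phi\in\mathscr F,\ |s_i|\le1\Big\},$$

and every set similar to it, an *isoparametric cube*.

**1.4 Theorem.** *For a rigidly convex set $K\subset\mathbf R^n$ the following are equivalent:*

(i) $E=Z$;

(ii) *$P$ is real analytic outside $Z$ and differentiable at no point of $Z$;*

(iii) *no point of $Z$ has a neighborhood on which $P$ is of class $\infty$;*

(iv) *$\mu(P(x))=\nu(x)$ for every $x\notin Z$;*

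(v) *$K$ is an orthogonal product of lines, ellipsoids, paraboloids, symmetric cones and isoparametric cubes.*

*Every product as in* (v) *is rigidly convex.*

Condition (iv) says that as many constraints are active at $P(x)$ as are violated at $x$. Example 1.1(i) is a symmetric cone and Example 1.1(ii) is an isoparametric cube. Section 4.2 describes the other cubes. They include the convex hulls of the focal submanifolds of all isoparametric hypersurfaces of spheres with four principal curvatures, homogeneous or not.

**1.5 Corollary.** *A pointed hyperbolicity cone satisfies* 1.4(iii) *if and only if it is a symmetric cone.*

Holmes [11] derived the smoothness of $P$ from that of $\partial K$, and Fitzpatrick & Phelps [7] proved a converse under an invertibility condition. The paper [21] passes from the singularities of $K$ to those of $P$. Nagano, Lourenço & Takeda [16] give sufficient conditions, involving isometric hyperbolic polynomials, under which the projection onto a hyperbolicity cone has a spectral formula. Theorem 1.4 goes in the opposite direction, and (iii) assumes only the location of singularities of $P$. I have not found this question in the literature.

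Semidefinite cones have been characterized by other geometric properties. Modularity of the face lattice is used in [13], with a conclusion up to homeomorphism, and spectrality together with a transitive symmetry group is used in [2]. Convex sets that are unions of leaves of an isoparametric foliation are treated in [15].

Chapter 2 shows that local forms of the hypotheses of [21] follow from (iii), and that all normal cones are symmetric. Chapter 3 constructs a submanifold from orthonormal systems in the normal cones at the most singular points, and computes its curvatures from $h$. Chapter 4 proves the converse.

## Chapter 2. The local theory

This chapter proves the equivalence of 1.4(i)–(iv) and describes $K$ near each of its points. We write $T(y)$ for the tangent cone of $K$ at $y$ and put $J(y)=\operatorname{span}N(y)$. Thus $J(y)^\perp$ is the largest subspace contained in $T(y)$.

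### 2.1 Properties of real zero polynomials

In this section $h$ is any real zero polynomial at $o$, with zero set $Z$ and rigidly convex set $K$. Let $h_x$ be the homogeneous part of lowest degree, $\mu(x)$, of $v\mapsto h(x+v)$.

**2.1.1 Proposition.**

(i) *$K$ is convex and $h$ is a real zero polynomial at each interior point of $K$. If $K$ contains a line, then $h$ is invariant under translations parallel to it* [8, 10, 20].

(ii) *For each $x$, the form $h_x$ is a real zero polynomial at $o-x$* [1; Lemma 3.42]. *In particular, $\mu(x)$ is the multiplicity of $x$ as a zero of $h$ on the line through $o$ and $x$.*

**2.1.2 Lemma.**

(i) *$K=\{\nu=0\}$. The function $\nu$ is lower semicontinuous and $\nu+\mu$ is upper semicontinuous, so $\nu$ is locally constant outside $Z$. In each neighborhood of $x$, the function $\nu$ takes both values $\nu(x)$ and $\nu(x)+\mu(x)$ outside $Z$.*

(ii) *If $g$ is coprime to $h$, then $Z\cap\{g\ne0\}$ is dense in $Z$. If $h$ is squarefree, then a dense set of lines through $o$ meet $Z$ only in simple zeros.*

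(iii) *For $y\in K$, the cone $T(y)$ is the rigidly convex set of $h_y$ at $o-y$.*

(iv) *Let $y\in K$, $v\in\mathbf R^n$, and let $t>0$ be small. If $-v\in\operatorname{int}T(y)$, then $\nu(y+tv)=\mu(y)$. If $-v\notin T(y)$, then $\nu(y+tv)<\mu(y)$. If $h_y(v)=0$, there are $v_t\to v$ with $y+tv_t\in Z$.*

**Proof** (i): The polynomial $\lambda\mapsto\lambda^{\deg h}h(o+(x-o)/\lambda)$ has leading coefficient $h(o)$. Its ordered roots are real, continuous in $x$, and positively homogeneous in $x-o$. Exactly $\nu(x)$ of them exceed $1$, and $\mu(x)$ of them equal $1$.

(ii): The common zeros of $g$ and $h$, and the multiple zeros of a squarefree $h$, form algebraic sets of dimension at most $n-2$. A dense set of lines through $o$ avoid them. Now use the continuity of the roots.

(iii): Proposition 2.1.1(ii), applied at all interior points $o$, shows that $h_y\ne0$ on $\operatorname{int}T(y)$. Conversely, suppose that $h_y\neq0$ on the segment $[o-y,v]$. Then $h\ne0$ on $y+t[o-y,v]$ for small $t>0$, so $y+tv\in K$.

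(iv): Put $j=\mu(y)$ and $x_t=y+tv$. The polynomials $s\mapsto t^{-j}h(x_t+ts(o-x_t))$ have only real zeros. They converge to $h_y(v+s(o-y))$, which has degree $j$. Hurwitz's theorem gives the last assertion.

If $-v\in\operatorname{int}T(y)$, all zeros of the limit are positive, so $\nu(x_t)\ge j$. If $-v\notin T(y)$, one zero is negative, so $h$ has a zero near $y$ lying beyond $x_t$ on the ray from $o$. Both remaining assertions now follow because $\nu+\mu\le j$ near $y$. □

### 2.2 The strata and the exceptional set

From now on $h$ has least degree. Call $x$ *regular* if $x\notin E$ and, on some neighborhood of $x$, the map $P$ is of class $\infty$ and $\mu\circ P$ is constant. Each of 1.4(i)–(iv) implies the following condition; for (iv) use Lemma 2.1.2(i). We assume it until the end of Chapter 3.

**2.2.1 Assumption.** No point of $Z$ is regular.

**2.2.2 Lemma.** *We have*

$$h(x)=0\quad\Longrightarrow\quad h\big(P(x)+t(x-P(x))\big)=0\ \text{ for all } t\in\mathbf R. \tag{2.2.1}$$

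**Proof** Put $\Psi_t(x)=P(x)+t(x-P(x))$. For $t>0$ we have $P\circ\Psi_t=P$. Hence $\Psi_t$ is a bi-Lipschitz map with inverse $\Psi_{1/t}$, and it preserves $E$. It is a local diffeomorphism wherever $P$ is smooth. Thus it preserves the set of regular points.

The maps $P$ and $\mu\circ P$ are semialgebraic. Therefore, outside the zero set of some polynomial $g\neq0$, the map $P$ is analytic and both $\operatorname{rank}\mathrm DP$ and $\mu\circ P$ are locally constant [3]. Near such a point the fiber of $P$ is a manifold without boundary, so the point is not in $E$ and is regular.

Remove from $g$ the irreducible factors that divide $h$. We obtain $\Psi_t(Z)\subset Z\cup\{g=0\}$ for $t>0$, with $g$ coprime to $h$. If $x\in Z$ and $g(x)\ne0$, the polynomial $t\mapsto h(\Psi_t(x))$ vanishes near $t=1$, hence identically. Such points are dense in $Z$ by Lemma 2.1.2(ii). □

**2.2.3 Lemma.** *Every real zero polynomial with property* (2.2.1) *satisfies $\nu+\mu\le\mu\circ P$.*

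**Proof** If $x\notin Z$, the segment $(P(x),x]$ avoids $Z$ by (2.2.1). So $\nu$ is constant on it, and upper semicontinuity at $P(x)$ gives $\nu(x)\le\mu(P(x))$. If $x\in Z$, approximate it by points $x'\notin Z$ with $\nu(x')=\nu(x)+\mu(x)$, and use the upper semicontinuity of $\mu$. □

Put $M_j=\{y\in K:\mu(y)=j\}$.

**2.2.4 Proposition.** *We have $E=Z$ and*

$$\nu+\mu=\mu\circ P. \tag{2.2.2}$$

*Moreover, for $y\in M_j$:*

(i) *$M_j$ is an analytic manifold near $y$, with normal space $J(y)$ at $y$;*

(ii) *if $z\in\operatorname{ri}N(y)$, then $\nu(y+z)=j$; on a neighborhood of $(y,z)$ in the normal bundle of $M_j$, the map $(y',z')\mapsto y'+z'$ is an analytic diffeomorphism and $P(y'+z')=y'$;*

(iii) *$N(y)=-T(y)\cap J(y)$, i.e., $N(y)$ is self-dual in $J(y)$.*

**Proof** The case $j=0$ is trivial, so let $j\ge1$ and $L=J(y)^\perp$.

(i): The partial derivatives of $h$ of order $j-1$ vanish on $M_j$. The common kernel of their differentials at $y$ is $\{v:\partial_vh_y=0\}$. This equals $L$ by Lemma 2.1.2(iii) and Proposition 2.1.1(i). Hence, near $y$, the set $M_j$ lies in an analytic manifold $M'$ with tangent space $L$ at $y$. We claim that

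$$z\in J(y),\quad \|z\|\text{ small},\quad \nu(y+z)=j\quad\Longrightarrow\quad z\in\operatorname{ri}N(y). \tag{2.2.3}$$

Indeed, $y'=P(y+z)$ is near $y$ and lies in $M_j\subset M'$ by Lemma 2.2.3. Since $z\perp L$,

$$\|y'-y\|^2\le z\cdot(y'-y)\le \text{const}\,\|z\|\,\|y'-y\|^2 .$$

Thus $y'=y$, i.e., $z\in N(y)$. The condition $\nu=j$ is open near $y$, so (2.2.3) follows.

By Lemma 2.1.2(iv) there is a point $x=y+z$ as in (2.2.3). For small $w\in L$ we have $\nu(x+w)=j$, hence $P(x+w)\in M_j$. If $w\ne0$, then $z+w\notin N(y)$, and so

$$w\cdot(P(x+w)-y)\ge\|P(x+w)-y\|^2>0 .$$

By Brouwer's theorem, the $L$-components of the vectors $P(x+w)-y$ fill a neighborhood of $0$ in $L$. Since $M'$ is locally a graph over $L$, we get $M_j=M'$ near $y$.

(ii): We first show that $z'\in N(y')$ for $(y',z')$ near $(y,z)$ in the normal bundle. Otherwise there are $(y_m,z_m)\to(y,z)$ and unit vectors $v_m\in T(y_m)\cap J(y_m)$ with $z_m\cdot v_m>0$ and $v_m\to v$. Since $h_{y_m}\to h_y$, Lemma 2.1.2(iii) and the continuity of roots give $v\in T(y)\cap J(y)$. But $z+\varepsilon v\in N(y)$ for small $\varepsilon>0$, so $z\cdot v\le-\varepsilon$, a contradiction.

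Thus $P(y'+z')=y'$. The analytic map $(y',z')\mapsto y'+z'$ has the Lipschitz left inverse $x\mapsto(P(x),x-P(x))$, so it is a local diffeomorphism (cf. [21; Section 2.3]). Consequently $y+z$ is regular, and $y+z\notin Z$ by Assumption 2.2.1. Hence $\nu$ is constant on the connected set $y+\operatorname{ri}N(y)$. The point $x$ from the proof of (i) shows that its value is $j$.

(iii): Item (ii) and Lemma 2.1.2(iv) give $N(y)\subset-T(y)$. The same lemma and (2.2.3) give $-\operatorname{int}T(y)\cap J(y)\subset N(y)$. Take closures.

We have shown that $Z\subset E$. By (ii) and upper semicontinuity, $\nu+\mu\ge j$ on $y+N(y)$, which together with Lemma 2.2.3 proves (2.2.2). Finally, let $z\in N(y)$ and $y+z\notin Z$. Then (2.2.1) and (2.2.2) give $\nu(y+tz)=j$ for all $t>0$, so $z\in\operatorname{ri}N(y)$ by (2.2.3). Hence $E\subset Z$. □

### 2.3 The normal cones

The next proof first shows that the normal cones are rank-one generated in the sense of [12]. It then uses Hessians of a logarithmic barrier as automorphisms, an idea familiar from the theory of self-scaled barriers [17].

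**2.3.1 Proposition.** *For each $y\in\partial K$, the cone $N(y)$ is symmetric in $J(y)$.*

**Proof** Put $C=-N(y)=T(y)\cap J(y)$. Let $\delta$ be the squarefree part of $h_y|J(y)$, taken positive inside $C$, and let $d=\deg\delta$. Then $C$ is the rigidly convex set of $\delta$.

The pair $(C,\delta)$ satisfies (2.2.1). To see this, let $\delta(v)=0$ and take $v_t\to v$ with $y+tv_t\in Z$. As $t\downarrow0$ the sets $(K-y)/t$ increase to a dense subset of $T(y)$. Hence $u_t=(P(y+tv_t)-y)/t$ converges to the projection $u$ of $v$ onto $C$. Dividing the identity $h(y+t(u_t+s(v_t-u_t)))=0$ by $t^{\mu(y)}$ and passing to the limit, we get $\delta(u+s(v-u))=0$ for all $s$.

In the rest of this proof $\mu$ and $\nu$ refer to $\delta$. Homogeneity gives $\nu(x)+\mu(x)+\nu(-x)=d$. If $u,w\in C$ are orthogonal, then by self-duality $u-w$ projects to $u$ and $w-u$ projects to $w$. Lemma 2.2.3 therefore yields

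$$\mu(u)+\mu(w)\ge d. \tag{2.3.1}$$

Let $Y$ be the algebraic set $\{\mu\ge d-1\}$ and put $X=Y\cap C$. For $w\in Y$ we have $\nu(w)+\nu(-w)\le1$, so $Y=X\cup-X$. Moreover, $\delta(x+tw)=t^d\delta(w+x/t)$ is affine in $t$.

If $u\in\partial C$ is a simple zero, then $\nabla\delta(u)$ lies in $C$ and is orthogonal to $u$. By (2.3.1), $\nabla\delta(u)\in X$. Lemma 2.1.2(ii) shows that the supporting half-spaces at simple zeros cut out $C$. By self-duality, $C$ is then the closed convex hull of $X$. In particular, the closed cone $X$ contains the extreme rays of $C$.

For $x\in\operatorname{int}C$ let $H(x)$ be the Hessian of $-\log\delta$ at $x$. The number $v\cdot H(x)v$ is the sum of the inverse squares of the zeros of $t\mapsto\delta(x+tv)$. Since $C$ contains no line, $H(x)$ is positive definite.

Let $0\ne w\in X$. The ray $x-tw$, $t\geq0$, leaves $C$ at a simple zero $u$, reached at $t=\delta(x)/\partial_w\delta(x)$. As $\nabla\delta(u)=\nabla\delta(x)-t\nabla\partial_w\delta(x)$, we get

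$$H(x)w=\frac{\partial_w\delta(x)}{\delta(x)^2}\,\nabla\delta(u)\in X .$$

Thus $Y\supset H(x)Y\supset H(x)^2Y\supset\cdots$. A decreasing sequence of algebraic sets is eventually constant, so $H(x)Y=Y$. It follows that $H(x)X=X$ and $H(x)C=C$.

Hence the map $x'\mapsto H(x)^{-1}H(x')x$ takes values in the orbit of $x$ under the automorphism group of $C$. Third derivatives are symmetric and $H$ is homogeneous of degree $-2$, so the derivative of this map at $x'=x$ is $-2$ times the identity. All orbits in the connected set $\operatorname{int}C$ are therefore open, and there is only one. □

We use the following facts from [5; Chapters III and IV]. By the Koecher–Vinberg theorem, $N(y)$ is the cone of squares of a euclidean Jordan algebra on $J(y)$. This algebra is an orthogonal sum of simple ideals. We scale the product on each ideal so that the primitive idempotents are the unit vectors on the extreme rays.

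The Jordan frames, which we call *frames at* $y$, are then the orthonormal systems in $N(y)$ of the largest possible size. Each frame sums to the unit $e(y)\in\operatorname{ri}N(y)$. Each $z\in J(y)$ is a linear combination of the members of a frame. The coefficients are its *eigenvalues*, and their product is $\det z$. They are nonnegative exactly on $N(y)$ and positive exactly on $\operatorname{ri}N(y)$. The identity component of the automorphism group is transitive on the primitive idempotents of each simple ideal.

**2.3.2 Proposition.** *Frames at $y\in M_j$ have $j$ members, and $h_y(-z)$ is a positive multiple of $\det z$ on $J(y)$.*

**Proof** We use induction on $j$, the case $j=0$ being trivial. Let $c_1,\dots,c_\rho$ be a frame. In the notation of the preceding proof, $\delta(-\sum t_ic_i)$ is affine in each $t_i$ and vanishes for $t_i=0$. So it equals $\delta(-e(y))\,t_1\cdots t_\rho$, and $\rho=d\le j$. It remains to find $j$ orthonormal vectors in $N(y)$.

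Consider lines through $o$ that pass near $y$ and have only simple zeros. They contain points outside $Z$, arbitrarily close to $y$, at which $\nu=j-1$. By (2.2.2), the projections $y'$ of these points lie in $M_{j-1}$.

Let $y''$ be the point of $M_j$ nearest to $y'$. Then $y'-y''\in T(y'')\cap J(y'')$, so the unit vector $u$ in the direction of $y''-y'$ lies in $N(y'')$. It satisfies $u\cdot c\le0$ for each of the $j-1$ members $c$ of a frame at $y'$. Let $y'\to y$ and pass to limits of these vectors. The limits lie in the self-dual cone $N(y)$, so the inequalities become equalities. We obtain $j$ orthonormal vectors. □

### 2.4 Segments in the boundary

For a frame $c_1,\dots,c_j$ at $y$ and $t\in\mathbf R^j$ we write

$$x(t)=y-\sum t_ic_i .$$

**2.4.1 Lemma.** *We have $h(x(t))=t_1\cdots t_j\,g(t)$, where $g$ is a polynomial with $g(0)>0$. If all $t_i\ge0$ are small, then $x(t)\in K$. If $t_i=0$, then $\nabla h(x(t))$ is a multiple of $c_i$.*

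**Proof** The factorization follows from $E=Z$ and Proposition 2.3.2. It shows that $h\ne0$ on the connected set $x((0,\varepsilon)^j)$. This set meets $K$ because $-e(y)\in\operatorname{int}T(y)$, so it lies in $K$.

If $t_i=0$ and the other coordinates are small and positive, then $x(t)$ is a simple zero in $\partial K$ with outer normal $c_i$. There the components of $\nabla h$ orthogonal to $c_i$ vanish. Being polynomials, they vanish whenever $t_i=0$. □

**2.4.2 Proof of the equivalence of 1.4(i)–(iv).** Each of these conditions implies Assumption 2.2.1. Proposition 2.2.4 then gives (i), (iv), and the analyticity of $P$ outside $Z$.

A point of $Z=E$ has the form $x=y+\sum z_ic_i$, with a frame at $y\in\partial K$, $z_i\ge0$ and $z_1=0$. By Lemma 2.4.1, for small $t>0$,

$$P(x+tc_1)=y,\qquad P(x-tc_1)=y-tc_1 .$$

Thus $P$ is not differentiable at $x$. This proves (ii) and (iii). □

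For simple zeros the next lemma is the strict curvature property used in [18].

**2.4.3 Lemma.** *Let $B$ be the second fundamental form of $M_j$ at $x$, and let $\xi$ be a tangent vector with $e(x)\cdot B(\xi,\xi)=0$. Then $x+s\xi\in K$ for small $|s|$.*

**Proof** We have $z\cdot B(\xi,\xi)\le0$ for all $z\in N(x)$ [21; Proposition 2.2.4], with equality at $e(x)\in\operatorname{ri}N(x)$. Hence $B(\xi,\xi)=0$, and the geodesic of $M_j$ with initial velocity $\xi$ is $x+s\xi+O(s^3)$. Write

$$h(x+s\xi+\varepsilon(o-x))=\sum_m p_m(s)\varepsilon^m .$$

Then $p_j(0)\ne0$ and $p_m(s)=O(s^{3(j-m)})$ for $m<j$.

Suppose that these $p_m$ do not all vanish identically. Let $\theta\ge3$ be the minimum of $(\operatorname{ord}p_m)/(j-m)$ over $m<j$. As $\tau\downarrow0$, the polynomials

$$s\mapsto\tau^{-\theta j}h\big(x+\tau s\xi+\tau^\theta(o-x)\big)$$

converge to a nonconstant polynomial $q$ with $q(0)\ne0$ and $q'(0)=q''(0)=0$. By Hurwitz's theorem the zeros of $q$ are real. But the sum of their inverse squares is $-(\log|q|)''(0)=0$, a contradiction.

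So $p_m\equiv0$ for $m<j$. This holds for every interior point $o$, hence $\mu(x+s\xi)\ge j$. Since $\nu+\mu\le j$ near $x$, we get $\nu(x+s\xi)=0$ for small $|s|$. □

## Chapter 3. The global structure

This chapter derives 1.4(v) from Assumption 2.2.1. In Sections 3.1–3.3 we suppose that $K$ contains no line. Let $k\geq1$ be the maximum of $\mu$ on $K$, and put $M=M_k$. The set $M$ is closed, and $\nu+\mu\le k$ on $\mathbf R^n$ by (2.2.2).

### 3.1 Quadric faces and rectangular sections

Fix a frame $c_1,\dots,c_k$ at $y\in M$ and consider the faces

$$F_i=\{x\in K: c_l\cdot(x-y)=0\text{ for all }l\ne i\}.$$

**3.1.1 Lemma.**

(i) *On the affine hull of $F_i$, the function $\mu$ equals $k$ on $\operatorname{rbd}F_i$ and $k-1$ elsewhere.*

(ii) *$F_i$ is a half-line, an ellipsoid or a paraboloid.*

(iii) *At each $y'\in\operatorname{rbd}F_i$, the outer unit normal of $F_i$ in its affine hull completes the vectors $c_l$, $l\neq i$, to a frame. At $y$ this normal is $c_i$.*

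**Proof** (i): Let $A$ be the affine hull. The vectors $c_l$, $l\neq i$, are normals at every point of $F_i$. So Proposition 2.3.2 gives $\mu\ge k-1$ on $F_i$, and hence on $A$.

By Lemma 2.4.1, $x_0=y-tc_i$ lies in $F_i\cap M_{k-1}$ for small $t>0$. For $x\in\operatorname{ri}F_i$ we have $N(x)\subset N(x_0)$, so $\mu(x)=k-1$. On $A\setminus F_i$ we have $\nu\ge1$, hence $\nu=1$ and $\mu=k-1$. Upper semicontinuity gives $\mu=k$ on $\operatorname{rbd}F_i$.

(ii): By (i), the polynomial

$$q(x)=\lim_{\varepsilon\downarrow0}\varepsilon^{1-k}h(x+\varepsilon(o-x)),\qquad x\in A,$$

has zero set $\operatorname{rbd}F_i$. By Hurwitz's theorem it is a real zero polynomial at each point of $\operatorname{ri}F_i$. A line through such a point meets $\operatorname{rbd}F_i$ at most twice, so the squarefree part of $q$ has degree $1$ or $2$. Since $F_i$ contains no line, the assertion follows from the classification of quadrics. Cones and two-sheeted hyperboloids are excluded because every zero of $q$ lies in $F_i$.

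(iii): Put $z=\sum_{l\ne i}c_l$. For $x\in\operatorname{ri}F_i$ we have $\nu(x+z)\le k-1$ by (2.2.2). Hence $\nu(y'+z)\le k-1$, and $z\in\operatorname{rbd}N(y')$. By self-duality there is a unit vector $c'\in N(y')$ orthogonal to $z$, and so to each $c_l$, $l\neq i$. It completes a frame. Lemma 2.4.1 shows that any such $c'$ is parallel to $A$, so it is the outer normal of $F_i$. □

Let $a_i=\sup\{t:y-tc_i\in K\}\in(0,\infty]$ be the length of the normal chord of $F_i$ at $y$, and put $\alpha_i=1/a_i$. If $a_i<\infty$, let $y_i=y-a_ic_i$, and let $c_i'$ be the outer unit normal of $F_i$ at $y_i$. Then $c_i'\cdot c_i<0$.

**3.1.2 Lemma.** *For some $\gamma>0$,*

$$h(x(t))=\gamma\prod_{i=1}^k t_i(1-\alpha_it_i). \tag{3.1.1}$$

*We have $x(t)\in K$ if and only if $0\le t_i\le a_i$ for all $i$. If $t_i=a_i$, then $\nabla h(x(t))$ is a multiple of $c_i'$.*

**Proof** Lemma 2.4.1, applied at $y$ and at the points $y_i$, gives the last assertion. It also shows that the product divides $h(x(t))$. Let $g$ be the quotient.

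The affine space $\Sigma=x(\mathbf R^k)$ meets the interior of $K$. Therefore $h|\Sigma$ is a real zero polynomial with rigidly convex set $K\cap\Sigma$, and its orders of vanishing are given by $\mu$ (Proposition 2.1.1). By Lemma 3.1.1(i), the linear factors account for these orders on each coordinate axis. So $g$ has no zeros on the axes. The axes then lie in the rigidly convex set of the real zero polynomial $g$, and $g$ is constant by Proposition 2.1.1(i). The description of $K\cap\Sigma$ follows. □

### 3.2 The manifold of frames

The following construction is modeled on the holonomy tubes of submanifold geometry [9]. Put

$$\mathscr F=\{y+c_1+2c_2+\dots+kc_k:\ y\in M,\ (c_1,\dots,c_k)\text{ a frame at }y\}.$$

**3.2.1 Proposition.** *$\mathscr F$ is an analytic submanifold of codimension $k$ and a closed subset of $\mathbf R^n$. The quantities $y,c_i,\alpha_i$ are analytic functions on $\mathscr F$, the map $y:\mathscr F\to M$ is a submersion, and $e$ is analytic on $M$. The $c_i$ are parallel normal fields of $\mathscr F$.*

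**Proof** By Proposition 2.3.2, $e(y)$ is the unique critical point of $\frac12\|z\|^2-\log h_y(-z)$ on $\operatorname{ri}N(y)$. It is nondegenerate, so $e$ is analytic.

By Proposition 2.2.4, the pairs $(y,z)$ with $y\in M$ and $z\in\operatorname{ri}N(y)$ parameterize an open subset of $\mathbf R^n$ by an analytic diffeomorphism. The eigenvalues of $z$ are the roots of $\lambda\mapsto h_y(\lambda e(y)-z)$. Where they are distinct they are analytic, and their gradients with respect to $z$ form the frame of $z$. Thus $\mathscr F$ is a regular level set, $y$ is a submersion, and the $c_i$ are analytic. The $\alpha_i$ are analytic by (3.1.1). Limits of frames at points of $M$ are frames, so $\mathscr F$ is closed.

Fix $t$ with $t_i=0$ and differentiate the identity $h(x(t))=0$ on $\mathscr F$. For generic such $t$, the gradient of $h$ is a nonzero multiple of $c_i$. Hence $c_i\cdot(\mathrm Dy-\sum_{l\ne i}t_l\mathrm Dc_l)=0$. Since also $\|c_i\|=1$, we obtain $c_i\cdot\mathrm Dy=0$ and $c_i\cdot\mathrm Dc_l=0$ for all $i,l$. This is the last assertion. □

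Up to sign, the $\mathrm Dc_i$ are shape operators of $\mathscr F$, and they commute by the Ricci equation. So each tangent space has an orthogonal basis of *principal vectors*, by which we mean vectors $\xi\ne0$ with

$$\mathrm Dy[\xi]=\kappa_0\xi,\qquad \mathrm Dc_i[\xi]=\kappa_i\xi,\qquad \kappa_0+\sum_{i=1}^k i\kappa_i=1. \tag{3.2.1}$$

**3.2.2 Lemma.** *The space $D_i=\bigcap_{l\ne i}\ker\mathrm Dc_l$ is the tangent space of $\operatorname{rbd}F_i$ at $y$. For a principal vector in $D_i$ we have $\kappa_0,\kappa_i>0$, and $\kappa_i/\kappa_0$ is a principal curvature of $\operatorname{rbd}F_i$. In particular, no principal vector has $\kappa_1=\dots=\kappa_k=0$.*

**Proof** Let $\xi\in D_i$ be principal, and choose $t\in(0,a_i)$ with $\kappa_0\neq t\kappa_i$. Along a curve in $\mathscr F$ with initial velocity $\xi$, the point $x=y-tc_i$ moves in $M_{k-1}$, and the $c_l$, $l\ne i$, form a frame at $x$. Its initial velocity is $(\kappa_0-t\kappa_i)\xi$. Differentiating $c_l\cdot\dot x=0$ gives $c_l\cdot\ddot x=0$ at the initial point. By Lemma 2.4.3, $\xi$ is parallel to $F_i$. Being orthogonal to $c_i$, it is tangent to $\operatorname{rbd}F_i$ at $y$.

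Conversely, Lemma 3.1.1(iii) lifts $\operatorname{rbd}F_i$ into $\mathscr F$, with the $c_l$, $l\ne i$, constant. Let $S$ be the derivative of the outer unit normal of this quadric; it is positive definite. The derivative of the lift is $1+iS$, so the tangent space of the quadric lies in $D_i$. On that space, $\mathrm Dy=(1+iS)^{-1}$ and $\mathrm Dc_i=S(1+iS)^{-1}$. □

**3.2.3 Lemma.** *If $\xi$ is principal and $\kappa_l\ne0$ for some $l\in\{1,\dots,k\}\setminus\{i\}$, then $\mathrm D\alpha_i[\xi]=0$.*

**Proof** If $\alpha_i=0$, the function $\alpha_i$ is at its minimum. Otherwise differentiate $h(y_i-\sum_{m\ne i}t_mc_m)=0$ in the direction $\xi$. By Lemma 3.1.2,

$$\Big(\kappa_0-a_i\kappa_i-\sum_{m\ne i}t_m\kappa_m\Big)\,c_i'\cdot\xi=\mathrm Da_i[\xi]\;c_i'\cdot c_i$$

for generic, and hence for all, values of the $t_m$. Varying $t_l$ gives $c_i'\cdot\xi=0$, and then $\mathrm Da_i[\xi]=0$. □

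### 3.3 Linked indices

Distinct indices $i,l\in\{1,\dots,k\}$ are *linked at* $\phi\in\mathscr F$ if $\mathrm Dc_i\,\mathrm Dc_l\ne0$ at $\phi$. Equivalently, some principal vector has $\kappa_i\kappa_l\ne0$. This is an open condition on $\phi$.

**3.3.1 Lemma.** *If a principal vector has $\kappa_i\kappa_l\ne0$ with $i\neq l$, then $\kappa_m=0$ for the other $m\ge1$, and one of the following holds:*

(A) $\kappa_0=0$ *and* $\kappa_i=-\kappa_l$;

(B) $a_i,a_l<\infty$ *and* $\kappa_0=a_i\kappa_i=a_l\kappa_l$.

**Proof** The derivative of $x(t)$ in the principal direction $\xi$ is $\omega(t)\xi$, where $\omega(t)=\kappa_0-\sum t_m\kappa_m$. Suppose that $t_i=0$ and that $x(t)$ is a simple zero of $h$. Then $c_i=\pm(\nabla h/\|\nabla h\|)(x(t))$ on a neighborhood in $\mathscr F$. So $\omega(t)=0$ would imply $\kappa_i=0$.

Hence the hyperplane $\omega=0$ of the space $\{t_i=0\}$ consists of multiple zeros. By (3.1.1) it is one of the hyperplanes $t_m=0$ or $t_m=a_m$, $m\neq i$. Since $\kappa_l\ne0$, we have $m=l$. Thus the other coefficients vanish, and $\kappa_0=0$ or $\kappa_0=a_l\kappa_l$. The same holds with $i$ and $l$ interchanged.

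Finally, if $\kappa_0=0$, differentiating $\sum c_m=e(y)$ gives $\kappa_i+\kappa_l=0$. □

**3.3.2 Proposition.** *If $i$ and $l$ are linked at $\phi$, then $\alpha_i$ and $\alpha_l$ are equal and constant near $\phi$, and $F_i$ is a euclidean ball or a half-line.*

**Proof** Observe first that if $\alpha_i=\alpha_l$ on an open set, then both are locally constant there. Indeed, each principal vector has some $\kappa_m\ne0$ with $m\ge1$, by Lemma 3.2.2. As $m$ differs from $i$ or from $l$, Lemma 3.2.3 applies.

Let $\xi$ be a principal vector at $\phi$ with $\kappa_i\kappa_l\ne0$.

*Case* (A). Here $\xi$ is tangent to a fiber of $y:\mathscr F\to M$. Along a curve in this fiber, each $c_m$ stays in one simple ideal of $J(y)$. So $\xi$ belongs both to the ideal of $c_i$ and to that of $c_l$, and these ideals coincide. Hence there is a path of frames at $y$ that carries the $i$th member from $c_i$ to $c_l$. Along it $\alpha_i$ is continuous. It takes finitely many values, because

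$$h(y-se(y))=\gamma s^k\prod_m(1-\alpha_ms)$$

does not depend on the frame. Thus $\alpha_i=\alpha_l$ at $\phi$.

By Lemma 3.3.1, Case (A) occurs exactly where $\mathrm Dc_i\,\mathrm Dc_l$ has a negative eigenvalue. It therefore persists near $\phi$, and $\alpha_i=\alpha_l$ is constant there.

If $\dim F_i=1$, nothing remains to be proved. Otherwise the lift of $\operatorname{rbd}F_i$ is connected, so by analyticity all normal chords of $F_i$ have the same length. This excludes a paraboloid, whose normal chord is infinite at the apex and finite elsewhere. For an ellipsoid it forces the axes to be equal.

*Case* (B). Near $\phi$ consider the map into $\mathscr F$ given by

$$R=y_i+ic_i'+\sum_{m\ne i}mc_m .$$

It is analytic, since $c_i'=e(y_i)-\sum_{m\ne i}c_m$. By (B) and Lemma 3.2.3 we have $\mathrm Dy_i[\xi]=0$. Hence $\mathrm Dc_i'[\xi]=-\kappa_l\xi$, and $\eta=\mathrm DR[\xi]=(l-i)\kappa_l\xi\ne0$. At $\phi'=R(\phi)$ we obtain

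$$\mathrm Dy[\eta]=0,\qquad \mathrm Dc_l[\eta]=-\mathrm Dc_i[\eta]=\kappa_l\xi,\qquad \mathrm Dc_m[\eta]=0\quad(m\ne i,l).$$

So Case (A) holds at $\phi'$. The face $F_i$ is the same at $\phi$ and $\phi'$ and has a finite normal chord, so it is a ball. Consequently

$$a_i(\phi)=a_i(\phi')=a_l(\phi')=a_l(\phi),$$

where the last equality follows from the rectangular section in Lemma 3.1.2.

Thus $\alpha_i=\alpha_l$ wherever $i$ and $l$ are linked. The initial observation completes the proof. □

### 3.4 The decomposition

**3.4.1 Proof that 1.4(iii) implies 1.4(v).** Suppose that $K=K'\times K''$ is an orthogonal product, with $o=(o',o'')$. Then $K'$ is the rigidly convex set of $h(\cdot,o'')$. If its projection were smooth near a zero $x'$ of this polynomial, then $P$ would be smooth near $(x',o'')\in Z$. So (iii) passes to factors, and we may assume that $K$ is indecomposable.

If $K$ contains a line, then $K=\mathbf R$. Otherwise the preceding sections apply. If $k=1$, then $K=F_1$, and Lemma 3.1.1(ii) gives the result, a half-line being a symmetric cone.

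Let $k\ge2$, and fix a connected component $\mathscr F_0$ of $\mathscr F$. Each point of $\mathbf R^n$ has a nearest point in $\mathscr F_0$, and so lies in one of its affine normal spaces. Lemma 3.1.2 yields

$$K=\Big\{y(\phi)-\sum t_ic_i(\phi):\ \phi\in\mathscr F_0,\ 0\le t_i\le a_i(\phi)\Big\}. \tag{3.4.1}$$

Join two indices by an edge if they are linked somewhere on $\mathscr F_0$. We claim that this graph is connected. Suppose that the indices split into nonempty sets $I,I'$ with no edge between them. By Lemma 3.2.2, the derivatives of the maps $(c_i)_{i\in I}$ and $(c_l)_{l\in I'}$ have complementary kernels. Their ranks are lower semicontinuous with constant sum, hence constant. So there are local coordinates $(u,w)$ in which the first map depends only on $u$ and the second only on $w$. It follows that

$$c_i(\phi)\cdot c_l(\psi)=0\qquad(i\in I,\ l\in I')$$

for $\phi,\psi$ in one coordinate neighborhood. By analyticity this holds for all $\phi,\psi\in\mathscr F_0$.

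Let $V$ and $V'$ be the mutually orthogonal spans of the values of the two groups of fields. By Lemma 3.2.2, $c_i'\in\mathbf Rc_i+D_i$ and $D_i=\mathrm Dc_i[D_i]$. So $c_i'$ lies in the same one of $V,V'$ as $c_i$. By (3.4.1) and (3.1.1), every boundary point of $K$ has some $c_i$ or $c_i'$ as an outer normal. Hence $K$ is an intersection of half-spaces with normals in $V\cup V^\perp$. This makes it decomposable, and the claim follows.

By analyticity, all pairs joined by an edge are linked on a dense open subset of $\mathscr F_0$. Proposition 3.3.2 shows that all $a_i$ equal one constant $a$. On that subset each $F_i$ is a ball of diameter $a$, or a half-line if $a=\infty$. By Lemmas 3.2.2 and 3.3.1, each principal vector there satisfies one of

$$\kappa_0=0,\ \kappa_i=-\kappa_l;\qquad \kappa_i=\kappa_l=\kappa_0/a;\qquad \kappa_i=2\kappa_0/a, \tag{3.4.2}$$

with all other coefficients zero. The last two cases occur only if $a<\infty$.

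If $a=\infty$, then $\mathrm Dy=0$, so $y$ is constant on $\mathscr F_0$. By (3.4.1), $K$ is a cone with vertex $y$, and $J(y)=\mathbf R^n$. Thus $K=y-N(y)$ is a symmetric cone.

If $a<\infty$, then $\kappa_0=\frac a2\sum_{i\geq1}\kappa_i$ in all three cases. So $y-\frac a2\sum c_i$ is constant. After a similarity we may assume that this constant is $0$ and that $a=2$. Then $\phi=\sum(1+i)c_i(\phi)$, so $\mathscr F_0$ is a compact submanifold of a sphere about $0$.

Conditions (3.4.2) and (3.2.1) leave finitely many possibilities for $(\kappa_1,\dots,\kappa_k)$. By continuity, the eigenvalues of $\sum s_i\mathrm Dc_i$ are constant on $\mathscr F_0$ for each $s$. Hence $\mathscr F_0$ is isoparametric. Its focal hyperplanes $\sum\kappa_is_i=0$ have the form $s_i=\pm s_l$ or $s_i=0$. With $s_i=1-t_i$, formula (3.4.1) says that $K$ is an isoparametric cube. □

## Chapter 4. Projections onto the model sets

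### 4.1 The converse implication

We need Terng's form of the Chevalley restriction theorem.

**4.1.1 Theorem** (see [22], [19; Chapter 6]). *Let $\mathscr F$ be a compact connected isoparametric submanifold lying in a sphere about $0$, and let $c_1,\dots,c_k$ be a parallel orthonormal basis of its normal bundle. Let $f$ be a polynomial on $\mathbf R^k$ invariant under the reflections in the focal hyperplanes. Then there is a polynomial $h$ on $\mathbf R^n$ with $h(\sum s_ic_i(\phi))=f(s)$ for all $\phi$ and $s$.*

The theorem is usually stated for submanifolds whose affine hull is $\mathbf R^n$. The general case follows because the directions orthogonal to the affine hull are constant normal fields, fixed by the reflections.

**4.1.2 Completion of the proofs of Theorem 1.4 and Corollary 1.5.** For each set in (v) we exhibit a defining real zero polynomial at whose zeros $P$ is not differentiable. Its zero set contains $Z$, so (iii) follows. In an orthogonal product the polynomials multiply and the projections act separately, so it suffices to treat the factors.

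For a line take the polynomial $1$.

For an ellipsoid or a paraboloid take the defining quadratic, whose zero set is $\partial K$. A derivative of $P$ at a boundary point would be the identity on the tangent cone and would annihilate the outer normal, which is impossible.

For a symmetric cone take the Jordan determinant. On the span of a frame we have $P(\sum s_ic_i)=\sum\max(s_i,0)c_i$. This is not differentiable where some $s_i=0$.

For an isoparametric cube apply Theorem 4.1.1 to $f(s)=\prod(1-s_i^2)$. The affine normal spaces of $\mathscr F$ are linear subspaces, and they cover $\mathbf R^n$. So each line through $0$ lies in one of them. Hence $h$ is a real zero polynomial at $0$, and its rigidly convex set is the cube.

Differentiate the identity $h(\sum s_ic_i)=f(s)$ along common eigenvectors of the $\mathrm Dc_i$. This shows that $\nabla h(\sum s_ic_i)\in\operatorname{span}\{c_i\}$ off the focal hyperplanes, and hence for all $s$. Therefore $\pm c_i$ is an outer normal of $K$ along the facet $s_i=\pm1$, and

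$$P\Big(\sum s_ic_i\Big)=\sum\max\big(-1,\min(s_i,1)\big)\,c_i .$$

This is not differentiable where $f(s)=0$. Theorem 1.4 is proved.

Corollary 1.5 follows from Propositions 2.2.4(iii) and 2.3.1 at the vertex, together with the case of symmetric cones just treated. □

### 4.2 Examples and remarks

Published classifications make the indecomposable cubes explicit. They were not used above. The reflections in the focal hyperplanes found in 3.4.1 generate a group that is transitive on the coordinate axes. Up to changes of sign of the $c_i$, it is therefore the standard group of type $A_{k-1}$, $D_k$ or $B_k$.

For $k\ge3$, apply Thorbergsson's theorem [23], or Cartan's theorem for type $A_2$ (see [4]). It follows that $\mathscr F_0$ is a principal orbit of the isotropy representation of a symmetric space, with a trivial line added in type $A$. Type $A$ includes Example 1.1(ii). Types $B$ and $D$ include the operator norm balls of rectangular matrices.

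For $k=2$, $\mathscr F_0$ is an isoparametric hypersurface of a sphere with one, two or four distinct principal curvatures. The first two cases give, up to similarity, the bodies $\{(u,v)\in\mathbf R^p\times\mathbf R^q:\|u\|+\|v\|\le1\}$. With four principal curvatures, consecutive focal lines meet at the angle $\pi/4$ [4]. There are then two admissible positions of the square, and they give the convex hulls of the two focal submanifolds.

**4.2.1 Example.** Let $S_0,\dots,S_m$ be anticommuting symmetric involutions of $\mathbf R^{2p}$, where $1\le m\le p-2$. Put $G(x)=\sum(S_ix\cdot x)^2$. The regular level sets of $G$ on the unit sphere are isoparametric with four principal curvatures, and infinitely many of these families are inhomogeneous [6]. In suitable normal coordinates $G=(s_1^2-s_2^2)^2$. Hence

$$K=\big\{x:\|x\|^2+\sqrt{G(x)}\le2\big\}$$

is an isoparametric cube. Its metric projection is differentiable at $x$ if and only if $(2-\|x\|^2)^2\ne G(x)$.

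**4.2.2 Remarks.**

(i) Rigid convexity cannot be dropped from Theorem 1.4. The set $\{x_1^4+x_2^4\le1\}$ satisfies (i)–(iii). It is not rigidly convex [10], so it is not among the sets in (v).

(ii) Condition (iii) cannot be replaced by the smoothness of $P$ outside $Z$. The oval of the cubic $x_2^2=x_1(1-x_1)(2-x_1)$ bounds a rigidly convex set whose projection is analytic outside the oval. But $Z$ also contains an unbounded branch, so this set does not satisfy (v).

## Chapter 5. References

1 Atiyah, M. F.; Bott, R.; Gårding, L.: *Lacunas for hyperbolic differential operators with constant coefficients I* Acta Math. **124** (1970) 109–189

2 Barnum, H.; Hilgert, J.: *Strongly symmetric spectral convex bodies are Jordan algebra state spaces* arXiv:1904.03753

3 Bochnak, J.; Coste, M.; Roy, M.-F.: *Real algebraic geometry* Berlin, Springer (1998)

4 Cecil, T. E.; Ryan, P. J.: *Geometry of hypersurfaces* New York, Springer (2015)

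5 Faraut, J.; Korányi, A.: *Analysis on symmetric cones* Oxford, Clarendon Press (1994)

6 Ferus, D.; Karcher, H.; Münzner, H. F.: *Cliffordalgebren und neue isoparametrische Hyperflächen* Math. Z. **177** (1981) 479–502

7 Fitzpatrick, S.; Phelps, R. R.: *Differentiability of the metric projection in Hilbert space* Trans. Amer. Math. Soc. **270** (1982) 483–501

8 Gårding, L.: *An inequality for hyperbolic polynomials* J. Math. Mech. **8** (1959) 957–965

9 Heintze, E.; Olmos, C.; Thorbergsson, G.: *Submanifolds with constant principal curvatures and normal holonomy groups* Internat. J. Math. **2** (1991) 167–175

10 Helton, J. W.; Vinnikov, V.: *Linear matrix inequality representation of sets* Comm. Pure Appl. Math. **60** (2007) 654–674

11 Holmes, R. B.: *Smoothness of certain metric projections on Hilbert space* Trans. Amer. Math. Soc. **184** (1973) 87–100

12 Ito, M.; Lourenço, B. F.: *Automorphisms of rank-one generated hyperbolicity cones and their derivative relaxations* arXiv:2207.11986

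13 Labardini-Fragoso, D.; Neumann-Coto, M.; Takane, M.: *Cones and convex bodies with modular face lattices* arXiv:0903.0643

14 Malick, J.; Sendov, H. S.: *Clarke generalized Jacobian of the projection onto the cone of positive semidefinite matrices* Set-Valued Analysis **14** (2006) 273–293

15 Mendes, R. A. E.: *A geometric take on Kostant's convexity theorem* arXiv:2202.12966

16 Nagano, T.; Lourenço, B. F.; Takeda, A.: *Projection onto hyperbolicity cones and beyond: a dual Frank-Wolfe approach* arXiv:2407.09213

17 Nesterov, Yu. E.; Todd, M. J.: *Self-scaled barriers and interior-point methods for convex programming* Math. Oper. Res. **22** (1997) 1–42

18 Netzer, T.; Sanyal, R.: *Smooth hyperbolicity cones are spectrahedral shadows* Math. Program. **153** (2015) 213–221

19 Palais, R. S.; Terng, C.-L.: *Critical point theory and submanifold geometry* Lecture Notes in Math. 1353, Berlin, Springer (1988)

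20 Renegar, J.: *Hyperbolic programs, and their derivative relaxations* Found. Comput. Math. **6** (2006) 59–79

21 Šilhavý, M.: *Differentiability of the metric projection onto a convex set with singular boundary points* J. Convex Anal. **22** (2015); numbering as in the preprint

22 Terng, C.-L.: *Isoparametric submanifolds and their Coxeter groups* J. Differential Geom. **21** (1985) 79–107

23 Thorbergsson, G.: *Isoparametric foliations and their buildings* Ann. of Math. **133** (1991) 429–446
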